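\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Qo}{Q_{\rm opt}}
\newcommand{\Qm}{Q_{\rm mix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Making the Gradient Small in Unbalanced Stochastic Minimax Optimization: Faster Rates and a Mixed Complexity Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the number of stochastic gradients needed to find an $\epsilon$-stationary point of a smooth convex-concave function. The RAIN method of Chen and Luo needs $\tilde\cO(L/\mu+\sigma^2\epsilon^{-2})$ or $\tilde\cO(LD\epsilon^{-1}+\sigma^2\epsilon^{-2})$ of them, and it treats the two players alike. We give an algorithm that exploits the separate constants of the players and of their coupling. For moduli $\mu_x\le\mu_y$ it replaces $L/\mu_x$ by $L/\sqrt{\mu_x\mu_y}$. For convex-strongly-concave problems it replaces $LD/\epsilon$ by $L\sqrt{D/(\mu_y\epsilon)}$. Weak coupling gives further polynomial gains, and the statistical term is always $\sigma^2\epsilon^{-2}$ times a squared logarithm. The general bound has a third term, of order $\epsilon^{-6/5}$ in the convex-concave case, in which noise and conditioning multiply. We prove that such a term is necessary, so the complexity can be polynomially larger than the sum of the noiseless and statistical complexities. Our upper and lower bounds match up to the logarithms on the statistical term, except possibly when the coupling constant lies strictly between the two diagonal smoothness constants.
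\end{abstract}

\section{Introduction}

We consider the problem
\begin{align*}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y),
\end{align*}
where $f$ is smooth and convex-concave and is accessed through a stochastic first-order oracle (SFO) of variance $\sigma^2$. The goal is an $\epsilon$-stationary point, meaning a random point $z=(x,y)$ with $\E\|\nabla f(z)\|\le\epsilon$. We write $D$ for a bound on the initial distance to a solution.

For $L$-smooth $f$ and exact gradients, the optimal complexity is $\Theta(LD/\epsilon)$ \citep{yoon2021}. \citet{chen2024} showed that noise has an essentially additive cost. Their method RAIN uses
\begin{align}\label{eq:rain}
\cO\Big(\frac{LD}{\epsilon}\log\log\frac{LD}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^3\frac{LD}{\epsilon}\Big)
\end{align}
SFO calls, and $\tilde\cO(L/\mu)+\cO(\sigma^2\epsilon^{-2}\log^3(L/\mu))$ calls when both players have modulus $\mu>0$. Later work added constraints and weaker noise models \citep{ji2026,alacaoglu2026}, and obtained a similar rate with a fixed number of queries per iteration \citep{lee2026}. \citet{yoon2026} reduced $\log^3$ to $\log^2$ when each sampled operator is itself monotone and Lipschitz and can be queried repeatedly.

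These results describe $f$ by one Lipschitz constant and one modulus. Often, however, the players have different moduli $\mu_x\le\mu_y$ and different smoothness constants $L_x,L_y$, and the coupling constant $L_{xy}$ is smaller than $L$. With exact gradients this matters a great deal. Unequal moduli reduce $L/\mu_x$ to $L/\sqrt{\mu_x\mu_y}$ \citep{lin2020,kovalev2022}. After a rescaling, the method of \citet{wang2020} attains, up to logarithms,
\begin{align}\label{eq:wl}
\sqrt{\frac{L_x}{\mu_x}}+\sqrt{\frac{L_y}{\mu_y}}+\frac{\hat L}{\sqrt{\mu_x\mu_y}},
\qquad \hat L\triangleq L_{xy}+(L_xL_y)^{1/4}L_{xy}^{1/2}.
\end{align}
A recent preprint shows that this coefficient is tight \citep{nonlinear2027}. \citet{lan2023} treat unequal moduli with noise, but not for the gradient norm. Passing from a gap or a distance to the gradient by smoothness multiplies the statistical term by a power of the condition number. \citet[Section 3]{chen2024} left open whether the one-sided regularization behind the accelerated methods is of any use for stochastic stationarity.

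In this paper we show that it is, and we identify its price. Our method, Blockwise Re-Anchored IteratioN (BRAIN), has complexity
\begin{align*}
\cO\big(\Qo+\Qm+\sigma^2\epsilon^{-2}\log^2(2+LD/\epsilon)\big)
\end{align*}
under the same oracle assumption as RAIN. The optimization term $\Qo$ has the coefficient (\ref{eq:wl}), suitably extended to zero moduli, and it is optimal including its logarithms. The mixed term $\Qm$ is absorbed by the other two when $L_x=L_y$. In the convex-concave case it has order
\begin{align*}
\big(\sigma L_{xy}\max\{L_x,L_y\}D^2\big)^{2/5}\epsilon^{-6/5}.
\end{align*}
The bound is never worse than that of RAIN. Table~\ref{tab} lists its main cases.

We also prove a lower bound for all randomized algorithms, which shows that the mixed term cannot be removed. For example, take a convex-concave problem with
\begin{align*}
D=\epsilon=1,\qquad L_x=t^3,\qquad L_y=L_{xy}=t,\qquad \sigma^2=t^{3/2}.
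\end{align*}
The bound (\ref{eq:rain}) and its successors are at least $t^3$. Exact gradients allow $\cO(t^{3/2})$ calls, and $\sigma^2/\epsilon^2=t^{3/2}$ as well. Our results show that the true complexity is $\Theta(t^{19/10})$.

\begin{table}[t]
\centering\small
\caption{SFO complexity in the strongly-convex-strongly-concave (SCSC), convex-strongly-concave (CSC) and convex-concave (CC) cases, for small $\epsilon$. Here $\Sigma=\sigma^2/\epsilon^2$, and a bare $\log$ means $\log(2+L/(\mu_x+\epsilon/D))$. The SCSC and CSC rows take $L_x=L_y=L_{xy}=L$. The row marked $*$ needs monotone Lipschitz samples.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Setting & Algorithm & Complexity & Reference\\ \hline
SCSC & RAIN & $\tilde\cO(L/\mu_x)+\cO(\Sigma\log^3)$ & \citet{chen2024}\\
 & BRAIN & $\cO\big(\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac{\mu_xD}{\epsilon}+\Sigma\log^2\big)$ & Corollary~\ref{cor:L}\\
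 & Lower bound & $\Omega\big(\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac{\mu_xD}{\epsilon}+\Sigma\big)$ & Theorem~\ref{thm:lower}\\ \hline
CSC & RAIN & $\tilde\cO(LD/\epsilon)+\cO(\Sigma\log^3)$ & \citet{chen2024}\\
 & BRAIN & $\cO\big(L\sqrt{D/(\mu_y\epsilon)}+\Sigma\log^2\big)$ & Corollary~\ref{cor:L}\\
 & Lower bound & $\Omega\big(L\sqrt{D/(\mu_y\epsilon)}+\Sigma\big)$ & Theorem~\ref{thm:lower}\\ \hline
CC & RAIN & $\tilde\cO(LD/\epsilon)+\cO(\Sigma\log^3)$ & \citet{chen2024}\\
 & S-Dual-OHM$^*$ & $\cO((LD/\epsilon)\log+\Sigma\log^2)$ & \citet{yoon2026}\\
 & BRAIN & $\cO\big(\sqrt{LD/\epsilon}+\frac{\hat LD}{\epsilon}+\Qm+\Sigma\log^2\big)$ & Corollary~\ref{cor:cc}\\
 & Lower bound & $\Omega\big(\sqrt{LD/\epsilon}+\frac{\hat LD}{\epsilon}+\min\{\Qm,\frac{\sqrt{L_xL_y}D}{\epsilon}\}+\Sigma\big)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

\section{Notation and Preliminaries}\label{sec:prelim}

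The norm $\|\cdot\|$ is Euclidean, and $\cO$, $\Omega$, $\Theta$ hide absolute constants only. The gradient operator of $f$ is $F=(\nabla_xf,-\nabla_yf)$.

\begin{asm}[oracle]\label{asm:first}
A call at $z$ returns $F(z;\xi)$ for a fresh independent sample $\xi$, where $\E F(z;\xi)=F(z)$ and $\E\|F(z;\xi)-F(z)\|^2\le\sigma^2$.
\end{asm}

\begin{asm}[blockwise smoothness]
The function $f$ is $(L_x,L_{xy},L_y)$-smooth:
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
We put $L=\max\{L_x,L_{xy},L_y\}$.
\end{asm}

\begin{asm}[curvature]
The function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, where $0\le\mu_x\le\mu_y$.
\end{asm}

\begin{asm}[initial distance]\label{asm:last}
Some zero $z^*$ of $F$ satisfies $\|z_0-z^*\|\le D$.
\end{asm}

Every $L$-smooth function is $(L,L,L)$-smooth, so this setting contains the convex-concave settings of \citet{chen2024}. The order $\mu_x\le\mu_y$ costs nothing, since we may \emph{exchange the players}, that is, pass to $(y,x)\mapsto-f(x,y)$. The algorithm knows all the constants. Its iterates have finite second moments by induction, so the expectations below are finite.

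Define the effective moduli $m_x=\mu_x+\epsilon/D$ and $m_y=\mu_y+\epsilon/D$, and the condition numbers
\begin{align*}
\kappa_x=1+\frac{L_x}{m_x},\quad \kappa_y=1+\frac{L_y}{m_y},\quad \kappa_{xy}=\frac{L_{xy}}{\sqrt{m_xm_y}},\quad \hat\kappa=\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}.
\end{align*}
Our bounds are stated in terms of
\begin{align*}
\Qo&=(\sqrt{\kappa_x}+\hat\kappa)\log\Big(2+\frac{\mu_xD}{\epsilon}\Big)+\sqrt{\kappa_y}\,\log\Big(2+\frac{\mu_yD}{\epsilon}\Big),\\
\Qm&=\Big[\frac{\sigma^2}{\epsilon^2}\,\kappa_{xy}^2\Big(\frac{m_x}{m_y}\kappa_x^2+\kappa_y^2\Big)\Big]^{1/5}.
\end{align*}
The algorithm works on the regularized function
\begin{align*}
g(x,y)=f(x,y)+\frac{\epsilon}{2D}\|x-x_0\|^2-\frac{\epsilon}{2D}\|y-y_0\|^2 .
\end{align*}
Let $G$ be its gradient operator and $u^*$ its saddle point. Since $g$ has moduli $m_x$ and $m_y$,
\begin{align}\label{eq:mono}
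\ip{G(z)-G(z')}{z-z'}\ge m_x\|x-x'\|^2+m_y\|y-y'\|^2.
\end{align}

\begin{lem}[{\citealp[Lemmas 3.2 and A.1]{chen2024}}]\label{lem:anchor}
We have $\|u^*-z_0\|\le D$, and $\|F(z)\|\le2\|G(z)\|+\epsilon$ for every $z$.
\end{lem}

\section{The Blockwise Re-Anchored Iteration}\label{sec:brain}

For $j\ge0$ put $\lambda_j=2^jm_x$ and $\bar\lambda_j=\max\{\lambda_j,m_y\}$. Let $P_j(x,y)=(x,0)$ if $\lambda_j\le m_y$, and let $P_j$ be the identity otherwise. The sub-problem of level $j$ with anchor $\bar z=(\bar x,\bar y)$ is
\begin{align*}
g_{j,\bar z}(x,y)=g(x,y)+\frac{\lambda_j}{2}\|x-\bar x\|^2-\mathbb I[\lambda_j>m_y]\,\frac{\lambda_j}{2}\|y-\bar y\|^2 .
\end{align*}
Its gradient operator is $G(z)+\lambda_jP_j(z-\bar z)$. Thus $y$ is left unregularized until the weight on $x$ exceeds the curvature that $y$ already has. We measure errors at level $j$ in the norm
\begin{align*}
|z|_j^2=\lambda_j^2\|x\|^2+\lambda_j\bar\lambda_j\|y\|^2=\lambda_j^2\|P_jz\|^2+\lambda_jm_y\|(I-P_j)z\|^2,
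\end{align*}
which satisfies
\begin{align}\label{eq:norms}
\sqrt2\,|z|_j\le|z|_{j+1}\le2|z|_j.
\end{align}

BRAIN is given in Algorithm~\ref{alg:brain}. It calls a routine $w^+=\mathrm{Solve}_j(\phi,w,e)$, built in Section~\ref{sec:analysis}. If $u$ is the saddle point of $\phi$, the routine guarantees, conditionally on its inputs,
\begin{align}\label{eq:contract}
\E|w^+-u|_j^2\le\tfrac1{64}|w-u|_j^2+e^2 .
\end{align}

\begin{algorithm}[t]
\caption{BRAIN$(f,z_0,\epsilon)$}\label{alg:brain}
\begin{algorithmic}[1]
\STATE $j_0=\lfloor\log_2\frac{m_y}{m_x}\rfloor$, \ $i_0=\lceil\log_2\frac{m_xD}{\epsilon}\rceil$, \ $S=\lceil\log_2\frac{L_x+L_{xy}+L_y+2m_y}{m_x}\rceil$, \ $w\leftarrow z_0$
\STATE \textbf{for} $j=j_0,j_0-1,\dots,0$: \ $w\leftarrow\mathrm{Solve}_j(g_{j,z_0},w,\lambda_jD)$
\STATE \textbf{for} $i=i_0-1,i_0-2,\dots,0$: \ $w\leftarrow\mathrm{Solve}_0(g,w,2^i\epsilon)$
\STATE $w_{-1}=w_0=w$
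\STATE \textbf{for} $s=1,\dots,S$:
\STATE \quad $\tilde w_s=w_{s-1}+\frac12P_{s-1}(w_{s-1}-w_{s-2})$, \ $\epsilon_s=\epsilon\,(1/S+2^{-s/2})^{1/2}$
\STATE \quad $w_s=\mathrm{Solve}_s(g_{s,w_{s-1}},\tilde w_s,\epsilon_s)$
\STATE \textbf{return} $w_S$
\end{algorithmic}
\end{algorithm}

The first two loops approach $u^*$. The first one lowers the weight gradually, so that the large initial error in $y$ is removed at cheap levels.

\begin{lem}[initialization]\label{lem:init}
If (\ref{eq:contract}) holds, then $\E|w_0-u^*|_0^2\le9\epsilon^2$.
\end{lem}

The last loop turns this distance bound into a gradient bound. Its errors add in squares, although each sub-problem is solved only to constant relative accuracy.

\begin{lem}[re-anchoring]\label{lem:re}
If (\ref{eq:contract}) holds, then
$\E\|G(w_S)\|^2\le32\big(\E|w_0-u^*|_0^2+\sum_{s=1}^S\epsilon_s^2\big)$.
\end{lem}

\paragraph{Connection to Related Work}
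\begin{itemize}
\item Geometrically growing regularization is due to \citet{allen2018} for minimization and to \citet{chen2024} for minimax problems. They keep all old anchors, and RAIN regularizes both players equally. We keep only the latest anchor, and at the low levels we apply it to $x$ alone.
\item Lemma~\ref{lem:re} builds on the classical fact that the residual does not increase along the proximal point method \citep{brezis1978}. We show that its decrease pays for the error of the extrapolated starting point, including the error in the unregularized block.
\item Decreasing the regularization to save a logarithm is an idea of \citet{allen2016}.
\end{itemize}

\section{Complexity Analysis for BRAIN}\label{sec:analysis}

We build $\mathrm{Solve}_j$ in three layers. The first is an accelerated stochastic proximal step (ASP, Algorithm~\ref{alg:asp}). It is a standard accelerated dual averaging scheme \citep{xiao2010,lan2012}. We need its guarantee in a telescoping form, as in \citet{lan2016} and \citet{lan2023}.

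\begin{algorithm}[t]
\caption{ASP$(h,z,\rho,\alpha,n)$}\label{alg:asp}
\begin{algorithmic}[1]
\STATE $v_0=w_0=z$, \ $\pi_t=\frac{2t}{n(n+1)}$, \ $\Pi_t=\sum_{i\le t}\pi_i$
\STATE \textbf{for} $t=1,\dots,n$:
\STATE \quad $q_t=(\Pi_{t-1}w_{t-1}+\pi_tv_{t-1})/\Pi_t$; draw a stochastic gradient $\hat\nabla_t$ of $h$ at $q_t$
\STATE \quad $v_t=\arg\min_u\big\{\frac\alpha4(1+\Pi_t)\|u-z\|^2+\sum_{i\le t}\pi_i\big(\ip{\hat\nabla_i}{u}+\frac\rho2\|u-q_i\|^2\big)\big\}$
\STATE \quad $w_t=(\Pi_{t-1}w_{t-1}+\pi_tv_t)/\Pi_t$
\STATE \textbf{return} $(w_n,v_n)$
\end{algorithmic}
\end{algorithm}

\begin{lem}[ASP]\label{lem:asp}
Let $h$ be $\Lambda$-smooth and $\rho$-strongly convex, $\rho\ge0$, with an unbiased oracle of variance at most $s^2$. Let $n^2\ge16\Lambda/\alpha$. Then the output $(w,z^+)$ of {\rm ASP} satisfies, for all $u$ simultaneously,
\begin{align*}
h(w)-h(u)\le\frac\alpha2\|z-u\|^2-\frac{\alpha+\rho}2\|z^+-u\|^2-\frac\alpha4\|w-z\|^2+\ip{\zeta}{u-z}+r.
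\end{align*}
Here $\zeta$ and $r$ do not depend on $u$, and $\E\zeta=0$, $\E\|\zeta\|^2\le2s^2/n$, $\E r\le4s^2/(\alpha n)$.
\end{lem}

The second layer (AltProx, Algorithm~\ref{alg:alt}) lets the players respond in the order $y,x,y$. It combines the predictor-corrector pattern of \citet{nemirovski2004} with the alternating responses of \citet{wang2020}. Three inexact responses per step are enough. The comparator for $y$ may depend on the noise, as in the gap bounds of \citet{juditsky2011}.

\begin{algorithm}[t]
\caption{AltProx$(\varphi,x_0,y_0,\rho,\alpha,\beta,T,n)$}\label{alg:alt}
\begin{algorithmic}[1]
\STATE \textbf{for} $t=1,\dots,T$:
\STATE \quad $(p_t,\,\cdot\,)=\mathrm{ASP}(-\varphi(x_{t-1},\cdot),y_{t-1},\rho,\beta/4,n)$
\STATE \quad $(w_t,x_t)=\mathrm{ASP}(\varphi(\cdot,p_t),x_{t-1},0,\alpha,n)$
\STATE \quad $(q_t,y_t)=\mathrm{ASP}(-\varphi(w_t,\cdot),y_{t-1},\rho,\beta,n)$
\STATE \textbf{return} $(\bar w,\bar p,x_T)$, where $\bar w=\frac1T\sum_tw_t$ and $\bar p=\frac1T\sum_tp_t$
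\end{algorithmic}
\end{algorithm}

\begin{lem}[AltProx]\label{lem:alt}
Let $\varphi$ be $(\Lambda_x,\Lambda_{xy},\Lambda_y)$-smooth, convex in $x$ and $\rho$-strongly concave in $y$. Let its oracle have variances at most $s_x^2$ and $s_y^2$ in the two blocks. Suppose that $\beta\ge\rho$, $\alpha\beta\ge64\Lambda_{xy}^2$ and $n^2\ge\max\{16\Lambda_x/\alpha,64\Lambda_y/\beta\}$. Then for each fixed $u$ and each square-integrable random $v$,
\begin{align*}
&\E\Big[\varphi(\bar w,v)-\varphi(u,\bar p)+\frac{\rho}{64}\|\bar p-v\|^2\Big]\\
&\qquad\le\frac{\alpha}{2T}\big(\|x_0-u\|^2-\E\|x_T-u\|^2\big)+\frac{2\beta}{T}\E\|y_0-v\|^2+\frac{4s_x^2}{\alpha n}+\frac{29s_y^2}{\beta n}.
\end{align*}
\end{lem}

The third layer (AccSaddle, Algorithm~\ref{alg:acc}) accelerates the minimization of $\max_y\phi(\cdot,y)$, an approach that goes back to \citet{thek2019} and \citet{lin2020}. A parameter $J$ sets the amount of acceleration.

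\begin{algorithm}[t]
\caption{AccSaddle$(\phi,x_0,y_0,J,T,n)$}\label{alg:acc}
\begin{algorithmic}[1]
\STATE $K=\lceil105J\rceil$, \ $A_k=k(k+1)/2$, \ $\bar x_0=x_0$
\STATE \textbf{for} $k=1,\dots,K$:
\STATE \quad $\varphi_k(u,v)=A_k\,\phi\big((A_{k-1}\bar x_{k-1}+ku)/A_k,\,v\big)$
\STATE \quad $(w_k,y_k,x_k)=\mathrm{AltProx}(\varphi_k,x_{k-1},y_{k-1},A_k,TJ^2,TA_k/1536,T,n)$
\STATE \quad $\bar x_k=(A_{k-1}\bar x_{k-1}+kw_k)/A_k$
\STATE \textbf{return} $(\bar x_K,y_K)$
\end{algorithmic}
\end{algorithm}

\begin{lem}[AccSaddle]\label{lem:acc}
Let $\phi$ be $1$-strongly-convex-$1$-strongly-concave and $(a,c,b)$-smooth, with saddle point $z^*$ and block variances at most $s_x^2,s_y^2$. Let $\delta>0$. If $a\ge b$ and $1\le J\le\sqrt{a/b}$, then $T$ and $n$ can be chosen so that the output $\hat z$ satisfies
\begin{align}\label{eq:acc}
\E\|\hat z-z^*\|^2\le\tfrac1{64}\|z_0-z^*\|^2+\delta^2
\end{align}
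and the number of SFO calls is
\begin{align}\label{eq:tradeoff}
\cO\Big(\sqrt a+c+\sqrt{\frac{ac}{J}}+\frac{s_x^2+J^2s_y^2}{\delta^2}\Big).
\end{align}
With a suitable $J$, and after exchanging the players if $a<b$, the number of calls is
\begin{align}\label{eq:cost}
\cO\bigg(\sqrt a+\sqrt b+c+(ab)^{1/4}\sqrt c+\Big(\frac{c^2(a^2s_y^2+b^2s_x^2)}{\delta^2}\Big)^{1/5}+\frac{s_x^2+s_y^2}{\delta^2}\bigg).
\end{align}
\end{lem}

The mixed term comes from (\ref{eq:tradeoff}): accelerating one player by a factor $J$ multiplies the variance of the other player by $J^2$.

We define $\mathrm{Solve}_j(\phi,w,e)$ as AccSaddle, started at $w$ and run in the variables $(\lambda_j^{1/2}x,\bar\lambda_j^{1/2}y)$ with $\delta^2=e^2/\lambda_j$. Multiplying (\ref{eq:acc}) by $\lambda_j$ gives (\ref{eq:contract}). This leads to the main upper bound.

\begin{thm}[BRAIN]\label{thm:main}
Under Assumptions~\ref{asm:first}--\ref{asm:last}, the output of {\rm BRAIN} satisfies $\E\|F(w_S)\|^2\le(42\epsilon)^2$, and the number of SFO calls is
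\begin{align*}
\cO\Big(\Qo+\Qm+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac{L}{m_x}\Big)\Big).
\end{align*}
\end{thm}

Running the method with $\epsilon/42$ gives an $\epsilon$-stationary point and changes the bound by a constant factor. We record two special cases.

\begin{cor}[one smoothness constant]\label{cor:L}
For $\epsilon\le LD$, an $\epsilon$-stationary point can be found with
\begin{align*}
\cO\Big(\frac{L}{\sqrt{m_xm_y}}\log\Big(2+\frac{\mu_xD}{\epsilon}\Big)+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac L{m_x}\Big)\Big)
\end{align*}
calls. If $\mu_x=0<\mu_y$, the first term is $\cO(L\sqrt{D/(\mu_y\epsilon)})$.
\end{cor}

\begin{cor}[convex-concave]\label{cor:cc}
For $\mu_x=\mu_y=0$ and $\epsilon\le LD$, the number of calls is
\begin{align*}
\cO\bigg(\sqrt{\frac{LD}{\epsilon}}+\frac{\hat LD}{\epsilon}+\frac{(\sigma L_{xy}\max\{L_x,L_y\}D^2)^{2/5}}{\epsilon^{6/5}}+\frac{\sigma^2}{\epsilon^2}\log^2\Big(2+\frac{LD}{\epsilon}\Big)\bigg).
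\end{align*}
\end{cor}

\section{The Lower Complexity Bounds}\label{sec:lower}

The next theorem allows randomized algorithms with arbitrary query points. The algorithm is required to work in every dimension.

\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\sigma,L_{xy}>0$, $L_x\ge C_0m_x$ and $L_y\ge C_0m_y$. Suppose that an algorithm makes at most $Q$ SFO calls and returns an $\epsilon$-stationary point of every instance satisfying Assumptions~\ref{asm:first}--\ref{asm:last}. Then
\begin{align*}
Q=\Omega\Big(\Qo+\min\{\Qm,\sqrt{\kappa_x\kappa_y}\}+\frac{\sigma^2}{\epsilon^2}\Big).
\end{align*}
\end{thm}

The new part is the middle term. The coefficients in $\Qo$ are known from the noiseless theory \citep{nesterov2018,zhang2022,nonlinear2027}. We include short proofs for them because we need the gradient criterion, zero moduli and randomized algorithms.

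The instance for the middle term has a slow path and a fast path. The slow path is a long quadratic chain in $x$. The fast path jumps $n$ links at a time through the couplings $y_{i+n}(x_i-x_{i+n})$. We saturate these couplings at a low level, so that little noise suffices to hide the fast path. Saturation destroys convexity in $x$, and the slow path restores it.

\begin{cor}\label{cor:tight}
In the setting of Theorem~\ref{thm:lower}, suppose that $L_{xy}\le\min\{L_x,L_y\}$ or $L_{xy}\ge\max\{L_x,L_y\}$. Then $Q=\Omega(\Qo+\Qm+\sigma^2/\epsilon^2)$.
\end{cor}

In these regimes Theorem~\ref{thm:main} is optimal apart from the factor $\log^2$ on its statistical term.

\section{Conclusion}

We improved the guarantees of RAIN by polynomial factors for unbalanced and weakly coupled problems, and we showed that optimization and statistical complexity do not always add. Two gaps remain in our bounds. When $L_{xy}$ lies strictly between $L_x$ and $L_y$, our lower bound certifies $\Qm$ only up to the level $\sqrt{\kappa_x\kappa_y}$. We also do not prove that the factor $\log^2$ is needed; \citet{foster2019} show that one logarithm is needed already in convex minimization.

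\appendix

\section{The Proofs in Section~\ref{sec:brain}}

\subsection{The Proof of Lemma~\ref{lem:init}}
\begin{proof}
Write $[z]_j=(\E|z|_j^2)^{1/2}$. This satisfies the triangle inequality, and (\ref{eq:contract}) gives $[w^+-u]_j\le\frac18[w-u]_j+e$.

Let $j\le j_0$, let $u$ be the saddle point of $g_{j,z_0}$, and put $d=u-u^*$. Then $G(u)=\lambda_jP_j(z_0-u^*)-\lambda_jP_jd$. By (\ref{eq:mono}) and Lemma~\ref{lem:anchor},
\begin{align*}
|d|_j^2\le\lambda_j^2\|P_jd\|^2+\lambda_j\ip{G(u)}{d}=\lambda_j^2\ip{z_0-u^*}{P_jd}\le\lambda_jD\,|d|_j .
\end{align*}
Hence $|u-u^*|_j\le\lambda_jD$.

We claim that step $j$ of the first loop starts with $[w-u^*]_j\le3\sqrt2\lambda_jD$ and ends with $[w-u^*]_j\le3\lambda_jD$. The starting bound holds for $j=j_0$ because $m_y\le2\lambda_{j_0}$. For smaller $j$ it follows from the previous step and (\ref{eq:norms}). Given the starting bound,
\begin{align*}
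[w^+-u^*]_j\le\lambda_jD+\tfrac18(3\sqrt2+1)\lambda_jD+\lambda_jD\le3\lambda_jD .
\end{align*}

The second loop therefore starts with $[w-u^*]_0\le3m_xD\le3\cdot2^{i_0}\epsilon$. Its step $i$ turns the bound $3\cdot2^{i+1}\epsilon$ into $(\frac68+1)2^i\epsilon\le3\cdot2^i\epsilon$. It ends with $[w_0-u^*]_0\le3\epsilon$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:re}}
\begin{proof}
Let $u_0=u^*$, and for $s\ge1$ let $u_s$ be the saddle point of $g_{s,w_{s-1}}$. Put
\begin{align*}
\gamma_s=G(u_s),\qquad e_s=w_s-u_s,\qquad E_s=|e_s|_s .
\end{align*}
Then $\gamma_0=0$ and $\gamma_s=\lambda_sP_s(w_{s-1}-u_s)$. Fix $s\ge1$ and write $\Delta\gamma=\gamma_s-\gamma_{s-1}$ and $\Delta u=u_s-u_{s-1}$. The ranges of the $P_s$ are nested, so $P_s\Delta\gamma=\Delta\gamma$. Also $\lambda_sP_s\Delta u=\lambda_sP_se_{s-1}-\gamma_s$. By (\ref{eq:mono}),
\begin{align*}
2\lambda_sm_y\|(I-P_s)\Delta u\|^2&\le2\ip{\Delta\gamma}{\lambda_sP_se_{s-1}-\gamma_s}\\
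&=2\ip{\Delta\gamma}{\lambda_sP_se_{s-1}}+\|\gamma_{s-1}\|^2-\|\gamma_s\|^2-\|\Delta\gamma\|^2 .
\end{align*}
By (\ref{eq:norms}), $\|\lambda_sP_se_{s-1}\|\le2E_{s-1}$. So the first term on the last line is at most $\frac12\|\Delta\gamma\|^2+8E_{s-1}^2$. With $W_s^2=\|\Delta\gamma\|^2+\lambda_sm_y\|(I-P_s)\Delta u\|^2$, we obtain
\begin{align}\label{eq:res}
\|\gamma_s\|^2+\tfrac12W_s^2\le\|\gamma_{s-1}\|^2+8E_{s-1}^2 .
\end{align}

Next put $\hat\gamma=\lambda_{s-1}P_{s-1}(w_{s-2}-w_{s-1})$, so that $\tilde w_s=w_{s-1}-\hat\gamma/\lambda_s$. The vector $\gamma_{s-1}-\hat\gamma$ is zero for $s=1$ and equals $\lambda_{s-1}P_{s-1}e_{s-1}$ otherwise. We have the identity
\begin{align*}
\tilde w_s-u_s=\Big(\frac{\Delta\gamma}{\lambda_s}-(I-P_s)\Delta u\Big)+\frac{\gamma_{s-1}-\hat\gamma}{\lambda_s}+(I-P_s)e_{s-1}.
\end{align*}
The three terms have $|\cdot|_s$-norms at most $W_s$, $E_{s-1}$ and $2E_{s-1}$. Thus (\ref{eq:contract}) gives
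\begin{align*}
16\,\E E_s^2\le\tfrac14\E(W_s+3E_{s-1})^2+16\epsilon_s^2\le\tfrac12\E W_s^2+\tfrac92\E E_{s-1}^2+16\epsilon_s^2 .
\end{align*}
Add the expectation of (\ref{eq:res}). The potential $V_s=\E\|\gamma_s\|^2+16\,\E E_s^2$ then satisfies $V_s\le V_{s-1}+16\epsilon_s^2$.

Finally, $G$ is $\lambda_S$-Lipschitz, so $\|G(w_S)\|\le\|\gamma_S\|+\lambda_S\|e_S\|\le\|\gamma_S\|+E_S$. Therefore $\E\|G(w_S)\|^2\le2V_S$, which proves the lemma.
\end{proof}

\section{The Proofs in Section~\ref{sec:analysis}}

\subsection{The Proof of Lemma~\ref{lem:asp}}
\begin{proof}
Put $\delta_t=\hat\nabla_t-\nabla h(q_t)$, $\tilde h=h+\frac\alpha4\|\cdot-z\|^2$ and
\begin{align*}
\psi_t(u)=\frac\alpha4(1+\Pi_t)\|u-z\|^2+\sum_{i\le t}\pi_i\Big(h(q_i)+\ip{\hat\nabla_i}{u-q_i}+\frac\rho2\|u-q_i\|^2\Big).
\end{align*}
The point $v_t$ minimizes $\psi_t$, and $\psi_{t-1}$ is $\frac\alpha2$-strongly convex. Hence
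\begin{align*}
\psi_t(v_t)\ge\psi_{t-1}(v_{t-1})+\frac\alpha4\|v_t-v_{t-1}\|^2+\pi_t\Big(h(q_t)+\ip{\hat\nabla_t}{v_t-q_t}+\frac\alpha4\|v_t-z\|^2\Big).
\end{align*}
We have $w_t-q_t=\frac{\pi_t}{\Pi_t}(v_t-v_{t-1})$ and $\frac{\Lambda\pi_t^2}{2\Pi_t}\le\frac{2\Lambda}{n^2}\le\frac\alpha8$. Smoothness at $q_t$ and convexity give
\begin{align*}
\Pi_t\tilde h(w_t)\le\Pi_{t-1}\tilde h(w_{t-1})+\frac\alpha8\|v_t-v_{t-1}\|^2+\pi_t\Big(h(q_t)+\ip{\nabla h(q_t)}{v_t-q_t}+\frac\alpha4\|v_t-z\|^2\Big).
\end{align*}
The quantity $\Pi_t\tilde h(w_t)-\psi_t(v_t)$ is zero at $t=0$. By the last two displays, its increase at step $t$ is at most
\begin{align*}
-\pi_t\ip{\delta_t}{v_t-q_t}-\frac\alpha8\|v_t-v_{t-1}\|^2\le-\pi_t\ip{\delta_t}{v_{t-1}-q_t}+\frac{2\pi_t^2}{\alpha}\|\delta_t\|^2 .
\end{align*}
Since $\Pi_n=1$, the quadratic $\psi_n$ has Hessian $(\alpha+\rho)I$. Strong convexity of $h$ then gives
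\begin{align*}
\psi_n(v_n)\le h(u)+\frac\alpha2\|u-z\|^2-\frac{\alpha+\rho}2\|u-v_n\|^2+\sum_t\pi_t\ip{\delta_t}{u-q_t}.
\end{align*}
Summing proves the inequality of the lemma with
\begin{align*}
\zeta=\sum_t\pi_t\delta_t,\qquad r=\sum_t\pi_t\ip{\delta_t}{z-v_{t-1}}+\frac2\alpha\sum_t\pi_t^2\|\delta_t\|^2 .
\end{align*}
The $\delta_t$ are martingale differences and $\sum_t\pi_t^2\le\pi_n\le2/n$. This gives the moment bounds.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:alt}}
\begin{proof}
Apply Lemma~\ref{lem:asp} to the three calls of step $t$, with comparators $q_t$, $u$ and $v$:
\begin{align*}
\varphi(x_{t-1},q_t)-\varphi(x_{t-1},p_t)&\le\tfrac\beta8\|q_t-y_{t-1}\|^2-\tfrac\beta{16}\|p_t-y_{t-1}\|^2+\ip{\zeta_t^1}{q_t-y_{t-1}}+r_t^1,\\
\varphi(w_t,p_t)-\varphi(u,p_t)&\le\tfrac\alpha2\|x_{t-1}-u\|^2-\tfrac\alpha2\|x_t-u\|^2-\tfrac\alpha4\|w_t-x_{t-1}\|^2\\
&\qquad+\ip{\zeta_t^2}{u-x_{t-1}}+r_t^2,\\
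\varphi(w_t,v)-\varphi(w_t,q_t)&\le\tfrac\beta2\|y_{t-1}-v\|^2-\tfrac{\beta+\rho}2\|y_t-v\|^2-\tfrac\beta4\|q_t-y_{t-1}\|^2\\
&\qquad+\ip{\zeta_t^3}{v-y_{t-1}}+r_t^3 .
\end{align*}
Replacing $x_{t-1}$ by $w_t$ on the left of the first line changes it by at most
\begin{align*}
\Lambda_{xy}\|w_t-x_{t-1}\|\|q_t-p_t\|\le\tfrac\alpha4\|w_t-x_{t-1}\|^2+\tfrac\beta{32}\big(\|q_t-y_{t-1}\|^2+\|p_t-y_{t-1}\|^2\big),
\end{align*}
where we used $\Lambda_{xy}^2/\alpha\le\beta/64$. Since $\rho\le\beta$, we also have
\begin{align*}
\ip{\zeta_t^1}{q_t-y_{t-1}}&\le\tfrac\beta{16}\|q_t-y_{t-1}\|^2+\tfrac4\beta\|\zeta_t^1\|^2,\\
\tfrac\rho{64}\|p_t-v\|^2&\le\tfrac\beta{32}\|p_t-y_{t-1}\|^2+\tfrac\rho2\|y_{t-1}-v\|^2 .
\end{align*}
Add these six inequalities. The terms in $\|w_t-x_{t-1}\|^2$, $\|p_t-y_{t-1}\|^2$ and $\|q_t-y_{t-1}\|^2$ cancel, leaving
\begin{align*}
\varphi(w_t,v)-\varphi(u,p_t)+\tfrac\rho{64}\|p_t-v\|^2
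&\le\tfrac\alpha2\big(\|x_{t-1}-u\|^2-\|x_t-u\|^2\big)\\
&\quad+\tfrac{\beta+\rho}2\big(\|y_{t-1}-v\|^2-\|y_t-v\|^2\big)+\ip{\zeta_t^3}{v-y_0}+R_t,
\end{align*}
where
\begin{align*}
R_t=r_t^1+r_t^2+r_t^3+\tfrac4\beta\|\zeta_t^1\|^2+\ip{\zeta_t^2}{u-x_{t-1}}+\ip{\zeta_t^3}{y_0-y_{t-1}} .
\end{align*}
The two inner products in $R_t$ have mean zero, so $\E R_t\le4s_x^2/(\alpha n)+28s_y^2/(\beta n)$. Moreover,
\begin{align*}
\E\Big\langle\sum_t\zeta_t^3,\,v-y_0\Big\rangle\le\beta\,\E\|v-y_0\|^2+\frac1{4\beta}\E\Big\|\sum_t\zeta_t^3\Big\|^2\le\beta\,\E\|v-y_0\|^2+\frac{Ts_y^2}{2\beta n}.
\end{align*}
Average over $t$, use $(\beta+\rho)/2\le\beta$, and apply Jensen's inequality on the left.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:acc}}
\begin{proof}
Choose
\begin{align*}
T=\Big\lceil1536\Big(1+\frac cJ\Big)\Big\rceil,\qquad n=\Big\lceil\frac{314}{J}\sqrt{\frac aT}+\frac{10^7K}{T\delta^2}\Big(\frac{s_x^2}{J^2}+s_y^2\Big)\Big\rceil .
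\end{align*}
Since $k^2\le2A_k$, the function $\varphi_k$ is $(2a,kc,A_kb)$-smooth. It is $A_k$-strongly concave, and its block variances are at most $k^2s_x^2$ and $A_k^2s_y^2$. The weights $\alpha=TJ^2$ and $\beta=TA_k/1536$ satisfy $\beta\ge A_k$ and $\alpha\beta\ge1536c^2A_k\ge64k^2c^2$. The condition on $n$ in Lemma~\ref{lem:alt} holds because $b\le a/J^2$ and $314^2\ge64\cdot1536$.

Let $\Phi=\max_y\phi(\cdot,y)$ and $\Delta_k=\Phi(\bar x_k)-\Phi(x^*)$. For $k\ge1$ let $v_k$ maximize $\phi(\bar x_k,\cdot)$, and put $v_0=y^*$. The maximizer is a Lipschitz function of $x$, so $v_k$ is square-integrable. Convexity in $x$ and strong concavity in $y$ give
\begin{align*}
\varphi_k(w_k,v_k)-\varphi_k(x^*,y_k)
&\ge A_k\Phi(\bar x_k)-A_{k-1}\phi(\bar x_{k-1},y_k)-k\phi(x^*,y_k)\\
&\ge A_k\Delta_k-A_{k-1}\Delta_{k-1}+\tfrac{A_{k-1}}2\|y_k-v_{k-1}\|^2+\tfrac k2\|y_k-y^*\|^2\\
&\ge A_k\Delta_k-A_{k-1}\Delta_{k-1}+\tfrac{A_k}6\|y_k-v_{k-1}\|^2 .
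\end{align*}
The last step uses $v_0=y^*$ for $k=1$ and $A_k\le3A_{k-1}$ for $k\ge2$.

Apply Lemma~\ref{lem:alt} with $u=x^*$ and $v=v_k$, conditionally on the past. Put $e_k=\|y_k-v_k\|^2$ and $d_k=\|x_k-x^*\|^2$. The term of that lemma involving the initial $y$ is
\begin{align*}
\tfrac{A_k}{768}\|y_{k-1}-v_k\|^2\le\tfrac{A_k}{256}\big(e_{k-1}+\|y_k-v_{k-1}\|^2+e_k\big).
\end{align*}
Its left side contains $\frac{A_k}{64}e_k$. Therefore
\begin{align*}
\E\Big[A_k\Delta_k+\tfrac{3A_k}{256}e_k+\tfrac{J^2}2d_k\Big]\le\E\Big[A_{k-1}\Delta_{k-1}+\tfrac{A_k}{256}e_{k-1}+\tfrac{J^2}2d_{k-1}\Big]+\frac{44544A_k}{nT}\Big(\frac{s_x^2}{J^2}+s_y^2\Big).
\end{align*}
This telescopes, again because $A_k\le3A_{k-1}$ for $k\ge2$. We obtain
\begin{align*}
\E\Big[\Delta_K+\tfrac3{256}e_K\Big]\le\frac{J^2}{K^2}\|z_0-z^*\|^2+\frac{44544K}{nT}\Big(\frac{s_x^2}{J^2}+s_y^2\Big).
\end{align*}
Splitting $\Delta_K$ at $\phi(\bar x_K,y^*)$ shows that $2\Delta_K\ge\|v_K-y^*\|^2+\|\bar x_K-x^*\|^2$. Hence
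\begin{align*}
\|\hat z-z^*\|^2\le4\Delta_K+2e_K\le171\big(\Delta_K+\tfrac3{256}e_K\big).
\end{align*}
Now (\ref{eq:acc}) follows from $171/105^2\le1/64$ and $171\cdot44544\le10^7$.

The number of calls is $3KTn=\cO(JT+\sqrt{aT}+(s_x^2+J^2s_y^2)/\delta^2)$. Since $J\le\sqrt a$, this gives (\ref{eq:tradeoff}). For (\ref{eq:cost}), put $\Sigma_y=s_y^2/\delta^2$ and take
\begin{align*}
J=\max\big\{1,\min\{\sqrt{a/b},(ac/\Sigma_y^2)^{1/5}\}\big\},
\end{align*}
with $J=\sqrt{a/b}$ if $\Sigma_y=0$. Then
\begin{align*}
\sqrt{ac/J}\le(ab)^{1/4}\sqrt c+(a^2c^2\Sigma_y)^{1/5},\qquad J^2\Sigma_y\le\Sigma_y+(a^2c^2\Sigma_y)^{1/5},
\end{align*}
which completes the proof.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}
\begin{proof}
We have $\sum_s\epsilon_s^2\le4\epsilon^2$. Lemmas~\ref{lem:init} and~\ref{lem:re} give $\E\|G(w_S)\|^2\le416\epsilon^2$. The accuracy claim follows from Lemma~\ref{lem:anchor}, since $2\sqrt{416}+1\le42$.

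Consider a call of $\mathrm{Solve}_j$ with tolerance $e$. In the rescaled variables, Lemma~\ref{lem:acc} applies with
\begin{align*}
a=2+\frac{L_x}{\lambda_j},\quad b=2+\frac{L_y}{\bar\lambda_j},\quad c=\frac{L_{xy}}{(\lambda_j\bar\lambda_j)^{1/2}},\quad \frac{s_x^2}{\delta^2}=\frac{\sigma^2}{e^2},\quad\frac{s_y^2}{\delta^2}=\frac{\lambda_j}{\bar\lambda_j}\frac{\sigma^2}{e^2}.
\end{align*}
These satisfy $a\le\min\{2+2^{-j}\kappa_x,2\kappa_x\}$, $b\le2\kappa_y$, $c\le2^{-j/2}\kappa_{xy}$ and
\begin{align*}
a^2\frac{\lambda_j}{\bar\lambda_j}\le8+\frac{2L_x^2}{\lambda_j\bar\lambda_j}\le8\kappa_y^2+2\frac{m_x}{m_y}\kappa_x^2 .
\end{align*}
By (\ref{eq:cost}), the call costs
\begin{align}\label{eq:call}
\cO\Big(1+(L_y/\bar\lambda_j)^{1/2}+2^{-j/4}(\sqrt{\kappa_x}+\hat\kappa)+2^{-j/5}(\epsilon/e)^{2/5}\Qm+\sigma^2/e^2\Big).
\end{align}
We sum (\ref{eq:call}) over the three loops.
\begin{itemize}
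\item In the first loop $e\ge2^j\epsilon$. The cost is $\cO((j_0+1)\sqrt{\kappa_y}+\sqrt{\kappa_x}+\hat\kappa+\Qm+\sigma^2/\epsilon^2)$.
\item In the second loop $j=0$ and $e=2^i\epsilon$. The cost is $\cO(i_0(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\hat\kappa)+\Qm+\sigma^2/\epsilon^2)$.
\item In the third loop $(\epsilon/\epsilon_s)^{2/5}\le2^{s/10}$ and $\sigma^2/\epsilon_s^2\le S\sigma^2/\epsilon^2$. The terms $(L_y/\bar\lambda_s)^{1/2}$ decay geometrically for $s>j_0$. The cost is $\cO(S+(j_0+1)\sqrt{\kappa_y}+\sqrt{\kappa_x}+\hat\kappa+\Qm+S^2\sigma^2/\epsilon^2)$.
\end{itemize}
Here $j_0\le\log_2(1+\mu_yD/\epsilon)$ and $i_0\le1+\log_2(1+\mu_xD/\epsilon)$. Further, $S\le j_0+2+\log_2(\kappa_x+\kappa_y+\kappa_{xy})=\cO(\Qo)$. Finally, $m_y\le m_x+L$ gives $S=\cO(\log(2+L/m_x))$.
\end{proof}

\subsection{The Proofs of Corollaries~\ref{cor:L} and~\ref{cor:cc}}
\begin{proof}
For Corollary~\ref{cor:L}, take all three smoothness constants equal to $L$. Since $m_x\le m_y\le2L$, each of $\sqrt{\kappa_x}$, $\hat\kappa$, $\kappa_x\sqrt{m_x/m_y}$ and $\kappa_y\sqrt{m_y/m_x}$ is $\cO(\kappa_{xy})$. Thus
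\begin{align*}
\Qm=\cO\big((\sigma^2/\epsilon^2)^{1/5}\kappa_{xy}^{4/5}\big)=\cO(\sigma^2/\epsilon^2+\kappa_{xy}).
\end{align*}
Also $\log(2+\mu_yD/\epsilon)\le\log(2+\mu_xD/\epsilon)+\log(m_y/m_x)$, and $\sqrt{\kappa_y}\log(m_y/m_x)=\cO(\kappa_{xy})$.

For Corollary~\ref{cor:cc}, substitute $m_x=m_y=\epsilon/D$. The summands $1$ in $\kappa_x$ and $\kappa_y$ contribute $\cO(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})$ to $\hat\kappa$. They contribute $\cO((\sigma^2\kappa_{xy}^2/\epsilon^2)^{1/5})=\cO(\sigma^2/\epsilon^2+\sqrt{\kappa_{xy}})$ to $\Qm$. Both amounts are absorbed by the stated bound.
\end{proof}

\section{The Proofs in Section~\ref{sec:lower}}

We first reduce lower bounds to the construction of certain chains, and then construct four chains. The reduction uses random rotations as in \citet{woodworth2016} and Bernoulli masking as in \citet{arjevani2023}.

\begin{dfn}[chain]\label{dfn:chain}
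A chain consists of an integer $n\ge1$, numbers $t\in(0,1]$, $\eta\ge0$ and $\nu_x,\nu_y>0$, a nonzero pair $(p,q)$, and two functions $h_1(z,z')$, $h_2(z,z')$ on $\R^2\times\R^2$ with Lipschitz gradients. For $z_i=(x_i,y_i)\in\R^2$ define
\begin{align*}
H(z)=\sum_{i=1}^{N-1}h_1(z_i,z_{i+1})+\sum_{i=1}^{N-n}h_2(z_i,z_{i+n}).
\end{align*}
We require the following for every $N$.
\begin{enumerate}
\item[(C1)] $H$ is convex-concave and $(\Lambda_x,\Lambda_{xy},\Lambda_y)$-smooth, with constants independent of $N$.
\item[(C2)] $\nabla h_1(0,0)=\nabla h_2(0,0)=0$. For all $z$, $\partial_{x'}h_2(z,0)=0$ and $|\partial_{y'}h_2(z,0)|\le\eta$.
\item[(C3)] At the profile $z_i^\circ=e^{-ti/n}(p,q)$, the gradient of $H+\frac{\nu_x}2\|x\|^2-\frac{\nu_y}2\|y\|^2$ vanishes at all indices $n<i\le N-n$.
\end{enumerate}
The length of the chain is $n/t$. Its radius $R$ and its condition numbers are given by
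\begin{align*}
R^2=\frac12\sum_{i\ge1}\big(\nu_x(x_i^\circ)^2+\nu_y(y_i^\circ)^2\big),\quad a'=1+\frac{\Lambda_x}{\nu_x},\quad b'=1+\frac{\Lambda_y}{\nu_y},\quad c'=\frac{\Lambda_{xy}}{\sqrt{\nu_x\nu_y}}.
\end{align*}
We allow $\Lambda_{xy}=0$ only if $H$ depends on $x$ alone and $q=0$.
\end{dfn}

\begin{lem}[chains are hard]\label{lem:hard}
Fix a chain, an integer $Q\ge0$ and $\tau>0$. There is a distribution over functions with unbiased oracles such that:
\begin{itemize}
\item each function is $1$-strongly-convex-$1$-strongly-concave and $(3a',3c',3b')$-smooth, and its saddle point satisfies $\|z^*\|\le2R$;
\item the variance is at most $\tau$ in the $x$-block and at most $2n^2\eta^2/\nu_y+\tau$ in the $y$-block;
\item the output $\hat z$ of any algorithm with $Q$ calls satisfies $\E\|\hat z-z^*\|\ge\frac R6e^{-8tQ/n}$.
\end{itemize}
If $H$ depends on $x$ alone, the functions are separable and the last bound holds for $\|\hat x-x^*\|$.
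\end{lem}

\begin{proof}
Pass to the variables $(\sqrt{\nu_x/2}\,x,\sqrt{\nu_y/2}\,y)$. The quadratic in (C3) becomes $B(z)=\|x\|^2-\|y\|^2$, and $H+B$ is $(2a',2c',2b')$-smooth. The infinite profile has norm $R$, and the bound in (C2) becomes $\bar\eta=\eta\sqrt{2/\nu_y}$.

Add to $H$ a linear function of $z_1,\dots,z_n$ that cancels the first $n$ entries of $\nabla(H+B)(z^\circ)$, and call the result $\bar H$. Only the last $n$ entries of $\nabla(\bar H+B)(z^\circ)$ can be nonzero, and they tend to zero as $N\to\infty$. By strong monotonicity, the distance from $z^\circ$ to the saddle point of $\bar H+B$ tends to zero. Fix a large $N>n+8nQ$.

\emph{The function.} Let $U\in\R^{d\times N}$ have uniformly random orthonormal columns $u_1,\dots,u_N$, and write $\zeta=(U^\top x,U^\top y)$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\theta\in(0,1]$ put
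\begin{align*}
\chi(z)=\chi_0\Big(\theta\log\frac{\|z\|}{2R}\Big),\qquad f_U(z)=\chi(z)\bar H(\zeta)+B(z).
\end{align*}
For $\|z\|\ge2R$ we have $|\bar H(\zeta)|\le C\|z\|^2$, $\|\nabla\bar H(\zeta)\|\le C\|z\|$, $\|\nabla\chi\|\le C\theta/\|z\|$ and $\|\nabla^2\chi\|\le C\theta/\|z\|^2$. Here $C$ is independent of $d$, $U$ and $\theta$. So, almost everywhere, the Hessian of $\chi\bar H$ differs by at most $3C^2\theta$ from $\chi$ times the Hessian of $z\mapsto\bar H(\zeta)$. The gradient of $f_U$ is locally Lipschitz, so these Hessian bounds give the stated moduli and smoothness for small $\theta$.

The saddle point of $f_U$ is that of $\bar H+B$, mapped by $U$. Outside the ball of radius $R_1=2Re^{1/\theta}$ we have $f_U=B$. If $H$ depends on $x$ alone, we use $\|x\|$ in place of $\|z\|$ and run the whole argument in that block.

\emph{The oracle.} For $\|z\|>R_1$ it returns $\nabla B(z)$. Otherwise, for a threshold $\vartheta>0$, let $j$ be the largest index above $n$ with $\|\zeta_j\|>\vartheta$, and let $j=n$ if there is none. Let $\zeta'$ be $\zeta$ with all entries after $j$ set to zero.

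Split $\nabla\bar H(\zeta')=v^{\rm near}+v^{\rm far}$, where $v^{\rm near}$ holds the entries up to $j+1$. By (C2), $v^{\rm far}$ lies in the $y$-block, vanishes after index $j+n$, and satisfies $\|v^{\rm far}\|^2\le n\bar\eta^2$. The gradient estimate is
\begin{align*}
\nabla B(z)+\bar H(\zeta')\nabla\chi(z)+\chi(z)\,U\big(v^{\rm near}+n\xi_1v^{\rm far}\big)+100(Q+1)\,\xi_2\,r(z).
\end{align*}
Here $U$ acts on each block, and $\xi_1,\xi_2$ are independent Bernoulli variables with means $1/n$ and $1/(100(Q+1))$. The vector $r(z)$ is the one that makes the estimate unbiased for $\nabla f_U(z)$. Since $\|\zeta-\zeta'\|\le\vartheta\sqrt N$, we have $\|r(z)\|\to0$ as $\vartheta\to0$, uniformly in $z$, $d$ and $U$. The variance bounds follow for small $\vartheta$.

\emph{The progress.} With probability at least $0.99$, all $Q$ copies of $\xi_2$ vanish. Condition on this, on the copies of $\xi_1$, and on the random seed of the algorithm. Put $k_0=n$. Let $k_l=k_{l-1}+n$ if $\xi_1=1$ in call $l$, and $k_l=k_{l-1}+1$ otherwise.

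Consider an ideal run in which call $l$ searches for $j$ only among the indices up to $k_{l-1}$. By induction, the point chosen after $l$ ideal calls is a function of $u_1,\dots,u_{k_l}$. Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. If the point has norm at most $R_1$, Markov's inequality gives
\begin{align*}
\Pr(\|\zeta_i\|>\vartheta)\le\frac{R_1^2}{\vartheta^2(d-N)}\qquad\text{for each }i>k_l .
\end{align*}
For large $d$, with probability at least $0.99$ none of these events occurs for any query or for the output. In that case the real and ideal runs coincide.

Finally, $\E(k_Q-n)\le2Q$, so $k_Q\le n+8Q$ with probability at least $3/4$. Hence, with probability at least $1/2$, either $\|\hat z\|>R_1\ge4R$, or all rotated entries of $\hat z$ after index $n+8Q$ have norm at most $\vartheta$. The corresponding tail of the infinite profile has norm $Re^{-t-8tQ/n}\ge Re^{-1-8tQ/n}$. For large $N$ and small $\vartheta$, both cases give $\|\hat z-z^*\|\ge\frac R3e^{-8tQ/n}$.
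\end{proof}

\begin{lem}[four chains]\label{lem:chains}
Let $a,b\ge1$ and $c,R>0$. In each case below there is a chain with radius $R$, length at least $\ell/2$, and $a'=\cO(a)$, $b'=\cO(b)$, $c'=\cO(c)$.
\begin{enumerate}
\item[(i)] $\ell=\sqrt a$. Here $\eta=0$, and $H$ depends on $x$ alone.
\item[(ii)] $\ell=c\ge1$. Here $\eta=0$.
\item[(iii)] $\ell=(ab)^{1/4}\sqrt c\ge c\ge4$ and $a\ge b$. Here $\eta=0$.
\item[(iv)] $c\ge1$, and $\ell$ is any number with $\max\{\sqrt a,c\}\le\ell\le\sqrt{ab}$. Here $n^2\eta^2/\nu_y\le56R^2\ell^5/(a^2c^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
In each case the radius is adjusted by scaling $(p,q)$ and $\eta$. Put $\Gamma_n=n^2(e^{t/n}+e^{-t/n}-2)$, so that $t^2\le\Gamma_n\le1.1t^2$. By Cauchy--Schwarz,
\begin{align}\label{eq:spring}
\sum_i(x_i-x_{i+n})^2\le n^2\sum_i(x_i-x_{i+1})^2 .
\end{align}
The difference of the two sides is a nonnegative quadratic form, hence convex.

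\emph{(i)} Take $n=1$, $t=1/\sqrt a$, $h_1=\frac12(x-x')^2$, $h_2=0$ and $q=0$. Then (C3) holds with $\nu_x=\Gamma_1$ and $\nu_y=1$, and $\Lambda_x=4$.

\emph{(ii)} Take $n=1$, $t=1/c$, $h_1=y'(x-x')$, $h_2=0$ and $p=q$. Then (C3) holds with $\nu_x=1-e^{-t}$ and $\nu_y=e^t-1$. We have $\nu_x\nu_y\ge t^2$, $\Lambda_{xy}=2$ and $\Lambda_x=\Lambda_y=0$.

\emph{(iii)} Take $t=1/c$, $n=\lfloor\ell/c\rfloor$ and $p=\omega q>0$ with $\omega=\sqrt{a/b}\ge1$. Write $w=(x-x')-(y-y')$ and define
\begin{align*}
h_1&=2n^2(x-x')^2-2n^2(y-y')^2,\\
h_2&=xy'-yx'-w|w|+\tfrac12(w-2x')_+^2-\tfrac12(-w-2y')_+^2-\tfrac12(x-x')^2+\tfrac12(y-y')^2 .
\end{align*}
Checking term by term, $h_2+2(x-x')^2$ is convex in $(x,x')$, and $h_2-2(y-y')^2$ is concave in $(y,y')$. By (\ref{eq:spring}), $H$ is convex-concave. Each $z_i$ occurs in at most two copies of $h_1$ and two of $h_2$. So (C1) holds with $\Lambda_x,\Lambda_y=\cO(n^2)$ and $\Lambda_{xy}=\cO(1)$.

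At $z'=0$ we have $w=x-y$. With $w_-=(-w)_+$,
\begin{align*}
\partial_{x'}h_2=w+2|w|-3w_+-w_-=0,\qquad\partial_{y'}h_2=w-2|w|+w_++3w_-=0 .
\end{align*}
This proves (C2) with $\eta=0$.

On the profile, $w=(1-e^{-t})(x_i-y_i)$ lies in $[0,2x_{i+n})$, so both positive parts in $h_2$ vanish. For $n<i\le N-n$ we get
\begin{align*}
\partial_{x_i}H&=-2\sinh(t)\,y_i+2\Gamma_1(x_i-y_i)+(\Gamma_1-4\Gamma_n)x_i,\\
\partial_{y_i}H&=2\sinh(t)\,x_i-2\Gamma_1(x_i-y_i)-(\Gamma_1-4\Gamma_n)y_i .
\end{align*}
Thus (C3) holds with
\begin{align*}
\nu_x&=2\sinh(t)/\omega-2\Gamma_1(1-1/\omega)-\Gamma_1+4\Gamma_n\ \ge\ 2t/\omega,\\
\nu_y&=2\sinh(t)\,\omega-2\Gamma_1(\omega-1)-\Gamma_1+4\Gamma_n\ \ge\ t\omega ,
\end{align*}
where we used $t\le1/4$. Since $n^2/t\le\ell^2/c=\sqrt{ab}$, the bounds on $a'$, $b'$ and $c'$ follow.

\emph{(iv)} Take $t=1/c$, $n=\lfloor\ell/c\rfloor$, $\rho=a/\ell^2\le1$, $p=\rho q/t>0$ and $\eta=2q$. Let $\Psi$ be the Huber function with $\Psi(0)=0$ and $\Psi'(s)=\max\{-\eta,\min\{s,\eta\}\}$. Define
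\begin{align*}
h_1=\tfrac{n^2}2(x-x')^2,\qquad h_2=\Psi(y'+x-x')-\Psi(x-x')-\tfrac12(y')^2 .
\end{align*}
Since $0\le\Psi''\le1$, the function $h_2$ is concave in $y'$, and $h_2+\frac12(x-x')^2$ is convex in $(x,x')$. By (\ref{eq:spring}), (C1) holds with $\Lambda_x=\cO(n^2)$, $\Lambda_y=1$ and $\Lambda_{xy}=2$. At $z'=0$ we have $\partial_{x'}h_2=0$ and $\partial_{y'}h_2=\Psi'(x)$, which gives (C2).

On the profile, $0\le x_i-x_{i+n}\le tp\le q$ and $0\le y_{i+n}\le q$. Both Huber terms are therefore in their quadratic range, where $h_2=y'(x-x')$. Hence
\begin{align*}
\partial_{x_i}H=-\Gamma_nx_i-(1-e^{-t})y_i,\qquad\partial_{y_i}H=(e^t-1)x_i ,
\end{align*}
and (C3) holds with
\begin{align*}
\nu_x=\Gamma_n+(1-e^{-t})\frac t\rho\ge\frac{t^2}{2\rho},\qquad\nu_y=(e^t-1)\frac\rho t\ge\rho .
\end{align*}
So $a'=\cO(1+\ell^2\rho)=\cO(a)$, $b'\le1+\ell^2/a\le2b$ and $c'=\cO(c)$. Finally,
\begin{align*}
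R^2\ge\frac{\nu_yq^2}{2(e^{2t/n}-1)}\ge\frac{\nu_yq^2n}{14t},
\qquad\text{so}\qquad
\frac{n^2\eta^2}{\nu_y}\le\frac{56\,ntR^2}{\nu_y^2}\le\frac{56R^2\ell^5}{a^2c^2},
\end{align*}
where the last step uses $nt\le\ell/c^2$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take $z_0=0$. It suffices to prove the bound for each term separately.

\emph{The statistical term.} Let $f_\pm=2m_x(x\mp\epsilon/m_x)^2-\frac{m_y}2y^2$ on $\R\times\R$, and add $\mathcal N(0,\sigma^2)$ noise to $\partial_xf_\pm$. Both instances are admissible, and their $x$-derivatives differ by $8\epsilon$ everywhere. If $Q\le\sigma^2/(64\epsilon^2)$, the two transcripts have relative entropy at most $1/2$, hence total variation at most $1/2$. The two expected gradient norms then sum to at least $4\epsilon$, a contradiction.

\emph{Scaling.} Given $\tilde f$ from Lemma~\ref{lem:hard}, put $f(z)=\tilde f(\tilde z)$ with $\tilde z=(\sqrt{24m_x}\,x,\sqrt{24m_y}\,y)$. Then $f$ has moduli at least $\mu_x$ and $\mu_y$, and it is $(72a'm_x,\,72c'\sqrt{m_xm_y},\,72b'm_y)$-smooth. The block variances are multiplied by $24m_x$ and $24m_y$.

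We use Lemma~\ref{lem:chains} with $(a,b,c)=C_0^{-1}(L_x/m_x,L_y/m_y,\kappa_{xy})$. Then $a,b\ge1$, and $a,b,c$ are within constant factors of $\kappa_x,\kappa_y,\kappa_{xy}$. For large $C_0$, the function $f$ is $(L_x,L_{xy},L_y)$-smooth. We may also build a chain for $(b,a,c)$ and exchange the players in $\tilde f$ before scaling.

The saddle point of $f$ has norm at most $2R/\sqrt{24m_x}$, and $\|F(z)\|\ge\sqrt{24m_x}\,\|\tilde z-\tilde z^*\|$. Suppose that $R\le\sqrt{24m_x}\,D/2$ and that the variance is at most $\sigma^2$. Then a chain of length at least $\ell/2$ gives
\begin{align}\label{eq:Q}
Q\ge\frac{\ell}{16}\log\frac{\sqrt{24m_x}\,R}{6\epsilon}.
\end{align}

\emph{The optimization term.} Chains (i)--(iii) have arbitrarily small variance. With $R=\sqrt{24m_x}\,D/2$, the logarithm in (\ref{eq:Q}) is $\log(2m_xD/\epsilon)\ge\log(2+\mu_xD/\epsilon)$. Chain (i) gives the term in $\sqrt{\kappa_x}$.

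With the players exchanged, chain (i) is separable and lives in the $y$-block. The same argument then applies with $m_y$ in place of $m_x$, and gives the term in $\sqrt{\kappa_y}$.

Chains (ii) and (iii) give the term in $\hat\kappa$, with the players exchanged in (iii) if $a<b$. If the hypothesis of (ii) fails, then $c\le\sqrt a$. If the size hypothesis of (iii) fails, then $(ab)^{1/4}\sqrt c\le c+2\max\{\sqrt a,\sqrt b\}$. In both cases the bounds already proved suffice.

\emph{The mixed term.} Put $\Sigma_x=\sigma^2/\epsilon^2$ and $\Sigma_y=\Sigma_xm_x/m_y$. Then
\begin{align*}
\Qm=\Theta\big((a^2c^2\Sigma_y)^{1/5}+(b^2c^2\Sigma_x)^{1/5}\big).
\end{align*}
If $c<1$, this is $\cO(\sqrt a+\sqrt b+\Sigma_x)$ and there is nothing more to prove. Otherwise let
\begin{align*}
\ell=\tfrac18\min\big\{(a^2c^2\Sigma_y)^{1/5},\sqrt{ab}\big\}.
\end{align*}
If $\ell<\max\{\sqrt a,c\}$, we already know that $Q=\Omega(\ell)$. If not, use chain (iv) with $R=12\epsilon/\sqrt{24m_x}$. This radius is admissible because $\epsilon\le m_xD$. Apart from an arbitrarily small amount, the variance is at most
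\begin{align*}
24m_y\cdot\frac{112R^2\ell^5}{a^2c^2}\le\frac{16128}{8^5}\,\frac{m_y}{m_x}\,\epsilon^2\Sigma_y<\frac{\sigma^2}2 .
\end{align*}
So (\ref{eq:Q}) gives $Q\ge(\ell/16)\log2$.

Exchanging the players moves the noise to the $x$-block. The same calculation gives $Q=\Omega(\min\{(b^2c^2\Sigma_x)^{1/5},\sqrt{ab}\})$. Together these prove $Q=\Omega(\min\{\Qm,\sqrt{\kappa_x\kappa_y}\})$.
\end{proof}

\subsection{The Proof of Corollary~\ref{cor:tight}}
\begin{proof}
Let $W=(L_{xy}\max\{L_x,L_y\}/(m_xm_y))^{1/2}$. Since $L_x\ge m_x$, $L_y\ge m_y$ and $m_x\le m_y$,
\begin{align*}
\Qm=\cO\big((\sigma^2/\epsilon^2)^{1/5}W^{4/5}\big)=\cO\big(\max\{\sigma^2/\epsilon^2,W\}\big).
\end{align*}
If $L_{xy}\le\min\{L_x,L_y\}$, then $W\le\sqrt{\kappa_x\kappa_y}$. If $L_{xy}\ge\max\{L_x,L_y\}$, then $W\le\kappa_{xy}$. In either case $\Qm$ is at most a constant times the bound of Theorem~\ref{thm:lower}.
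\end{proof}

\end{document}
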